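# Adversarial Distributed Averaging: Must Optimal Strategies Switch Finitely Often?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaging game of Khanafer and Başar, an adversary breaks at most $\ell$ links at each instant and a designer strengthens at most $\ell$ links. Their analysis assumes finitely many switches, and they propose proving that optimal play has this property. We show that it can fail, even with a constant weighting factor in the cost. For either player, we construct a graph, a budget $\ell$, and a nonempty open set of link weights and designer increments with the following property. For each point of the set and a suitable initial state, the game in measurable strategies has exactly one saddle point. It is pure, and the chosen player switches infinitely often. For the adversary, $\ell=1$ suffices. In these instances neither Stackelberg problem has a solution with finitely many switches, and coming within $\varepsilon$ of the value takes $\Theta(\log(1/\varepsilon))$ switches. For another initial state, the same networks have no saddle point even among measurable pure strategies.

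## I. Introduction

Distributed averaging lets the nodes of a network compute the mean of their values through local exchanges. Khanafer, Touri, and Başar [2] and Khanafer and Başar [1] study its robustness through a zero-sum game. An adversary removes links to preserve disagreement, while a designer raises link weights to reduce it. The analysis in [1] assumes that each player switches finitely often. Two questions are left open there: whether infinite switching, or Zeno behavior, can be excluded for optimal strategies, and whether optimal strategies exist.

Etesami [3] later gave a counterexample to the claimed optimal attack and proved hardness results for a static, discrete-time version, in which switching plays no role. Ron, Margaliot, and Branicky [4] studied switching between prescribed consensus protocols. They gave an example, with nonsymmetric matrices and a terminal cost, in which no bang-bang control is optimal.

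Optimal controls with infinitely many switches go back to Fuller [5]. Zelikin and Borisov [7] developed their theory near singular arcs of second order, and they also occur in quantum control [10]. Kupka [6] showed that chattering *extremals* survive perturbations in high dimension. Whether such extremals are optimal is a separate question; see [8], [9]. These results do not settle the present problem. Here every system matrix is a symmetric negative Laplacian, the cost is prescribed, every link is available to both players, and we need a global saddle point.

We answer both questions of [1] negatively, for each player and on an open set of network parameters. The construction gives a unique saddle point that is pure and Zeno. A change of initial state gives a unique saddle point that is not pure. No optimality theorem of [1] or [2] is used.

Three ingredients are borrowed. Making the low-order derivatives of the switching function vanish at one point is Kupka's idea [6]. Our integrations by parts iterate the Goh transformation [11], and the sign condition on their boundary term is of the type introduced by Jacobson [12]. The work here is to realize these conditions on a network and to prove global optimality and uniqueness.

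Section II describes the game. Section III constructs the networks and determines their optimal strategies. Section IV gives the consequences for existence, and Section V concludes. Two lemmas are proved in the Appendix.

### Notation and Terminology

For a link $g=\{i,j\}$ with $i<j$, let $\nabla_gx=x_i-x_j$, and define the matrix $L_g$ by $y^TL_gx=\nabla_gy\,\nabla_gx$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. Controls that agree almost everywhere are identified.

## II. Problem Formulation

A connected undirected graph has link weights $a_g>0$. The designer has an increment $b>0$, and both players have budget $\ell$. The state obeys

$$\dot x=A(u,v)x,\qquad A(u,v)=-\sum_g(a_g+v_g)(1-u_g)L_g,\qquad x(0)=x_0 .$$

The adversary chooses $u_g(t)\in\{0,1\}$ with $\sum_gu_g\le\ell$. The designer chooses $v_g(t)\in\{0,b\}$ with $\sum_gv_g\le b\ell$. The adversary maximizes, and the designer minimizes,

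$$J(u,v)=\frac12\int_0^Tk(t)\,|x(t)-\bar x|^2\,dt,$$

where $\bar x$ is the consensus vector. We take $T=1$ and $k\equiv1$. Since the average is conserved, $J$ differs from $\frac12\int_0^1|x|^2$ by a constant.

A measurable strategy with these values is *pure*. It is *finite* if it is piecewise constant with finitely many switches, as in [1]. A *fractional* strategy may use $u_g\in[0,1]$, or $v_g\in[0,b]$, under the same budget.

**Definition 1.** A pair $(u^\star,v^\star)$ is a saddle-point equilibrium (SPE) in a class of strategies if $J(u,v^\star)\le J(u^\star,v^\star)\le J(u^\star,v)$ for all $u,v$ in that class.

**Remark 1 (Strategy Sets).** In the max–min problem of [1], the designer may not strengthen a broken link. Doing so has no effect, so we drop this restriction.

**Remark 2 (Best Responses).** The fractional strategies form a weak* compact convex set, in which the pure ones are dense. With one player's strategy fixed, the dynamics are affine in the other's. The trajectory therefore depends continuously on the latter, from the weak* topology to the uniform norm, and fractional best responses exist. Let

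$$\dot p=-A(u,v)p-x,\qquad p(1)=0,\qquad D_g=\nabla_gp\,\nabla_gx .$$

We call $D_g$ the *score* of $g$. The derivative of $J$ with respect to the weight of $g$ at time $t$ is $-D_g(t)$. Hence, at almost every time, a best response of the adversary maximizes $\sum_gu_g(a_g+v_g)D_g$, and one of the designer maximizes $\sum_gv_g(1-u_g)D_g$.

## III. Optimal Strategies

**Theorem 1.** *Let $T=1$ and $k\equiv1$, and designate either player as the switching player. There are a connected graph, a budget $\ell$, and a nonempty open set of positive parameters $((a_g),b)$ such that, at every point of this set, the following hold.*

1. *For some $x_0$, there is exactly one SPE in fractional strategies, and it is pure. The other player's strategy is constant. The switching player alternates between two actions. His switches consist of a sequence $t_1>t_2>\cdots$ with $1.9\le t_j/t_{j+1}\le17$, together with finitely many switches after $t_1$.*
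2. *For another $x_0$, there is exactly one SPE in fractional strategies, and it is not pure.*

*If the switching player is the adversary, the graph is complete and $\ell=1$. If he is the designer, the graph is a tree.*

We call these Case A and Case D, respectively, and treat them together.

### A. The Network

The switching player will alternate between the links $e=\{1,3\}$ and $f=\{2,3\}$. Nodes $1,2,3$ form the *core*. Set $B_0=\alpha_eL_e-\alpha_fL_f$, where

$$(s,\alpha_e,\alpha_f)=(1,5,3)\ \text{ in Case A},\qquad (s,\alpha_e,\alpha_f)=\left(-1,\tfrac1{\sqrt3},\tfrac1{\sqrt3}\right)\ \text{ in Case D}.$$

We first choose a trajectory for the core. Write $\langle y,\tilde y\rangle=y^TB_0^2\tilde y$. For a smooth curve $X:[0,2]\to\mathbb R^3$, define on $[0,1]$

$$P(t)=\frac12\int_t^{2-t}X,\qquad Y=P+(1-t)X,\qquad \hat\varphi=P^TB_0X,$$

$$\hat\kappa=\langle Y,X'\rangle-\langle Y',X\rangle,\qquad \hat\chi=3X^TB_0^3X-(P^TB_0^3X)',$$

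$$\beta=\langle Y',X''\rangle-\langle Y'',X'\rangle,\qquad M=\begin{pmatrix}\langle Y,X\rangle&\langle Y,X'\rangle\\ \langle Y,X'\rangle&\langle Y',X'\rangle\end{pmatrix},$$

and let

$$\Lambda(X)=\big(\hat\varphi,\hat\varphi',\hat\varphi'',\hat\varphi''',\hat\varphi^{(4)},\hat\kappa,\hat\kappa',\hat\kappa'',\hat\chi\big)(0)\in\mathbb R^9 .$$

Let $\varepsilon_0$ be the absolute constant of Lemma 2 below.

**Lemma 1.** *There are exponents $\lambda_1,\dots,\lambda_d>0$, a vector $\xi^\star\in(\mathbb R^3)^d$ with no zero entry, and $\beta_*>0$ with the following properties. Put $X_\xi(t)=\sum_j\xi_je^{-\lambda_jt}$ and $\gamma=\varepsilon_0\beta_*/3$. At $\xi=\xi^\star$:*

- *(a) $\Lambda(X_\xi)=\Lambda^\star:=(0,0,0,0,0,0,0,-2s\gamma,0)$, and the derivative of $\xi\mapsto\Lambda(X_\xi)$ is onto.*
- *(b) $\hat\varphi^{(5)}(0)=-s\beta(0)=\beta_*$, and $sM(0)$ is negative definite.*
- *(c) On $[0,1]$, we have $\hat\varphi\ge ct^5(1-t)$ and $\nabla_gP\,\nabla_gX\ge c(1-t)$ for $g=e,f$.*

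*Proof.* See the Appendix. ∎

The network has parameters $\eta,\delta,Z>0$ and an integer $N\ge1$. We specify *nominal* weights. A *faint* link has nominal weight zero and will receive a small positive weight.

For each core node $i$ and each $j\le d$, add two sets $R_{ij}^+,R_{ij}^-$ of $N$ *reservoir* nodes each. Join every node of $R_{ij}^+$ to every node of $R_{ij}^-$ with weight $\lambda_j/(2N)$, and to node $i$ with weight $\eta/N$. These are the *reservoir links*. Also add a path $o_0,\dots,o_\ell$, called the *tail*.

- In Case A, take $\ell=1$, $a_e=10\delta$, and $a_f=6\delta$. All remaining pairs of nodes, including $\{o_0,o_1\}$, are faint links.
- In Case D, take $N=1$ and $\ell=6d+2$. The tail links have weight $1/100$. The links $e$, $f$, and $\{3,o_0\}$ are faint, and there are no other links.

The initial state $x_0(\xi)$ equals $X_\xi(0)$ on the core, $\mp\lambda_j\xi_{ji}/\eta$ on $R_{ij}^\pm$, and $(-1)^jZ$ at $o_j$.

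To obtain estimates independent of the size of the network, we use the norm

$$\|x\|=\max\Big\{\max_{\rm core}|x_i|,\ \ \eta\max_{\rm reservoirs}|x_i|,\ \ Z^{-1}\max_{\rm tail}|x_i|\Big\}$$

and its operator norm. Define a reference matrix $A_0$ as follows. On each $R_{ij}^+\cup R_{ij}^-$, it is the negative Laplacian of the bipartite graph. Its tail rows vanish, and its core rows are

$$(A_0x)_i=\frac\eta N\sum_j\sum_{m\in R_{ij}^+}x_m .$$

Then $\|A_0\|\le C$, and $A_0$ annihilates vectors supported on the core. In particular, $A_0B_0=0$.

The reference trajectory $x^0(t)=e^{tA_0}x_0(\xi)$ equals $X_\xi(t)$ on the core and $\mp\lambda_j\xi_{ji}e^{-\lambda_jt}/\eta$ on $R_{ij}^\pm$. The solution of $\dot p^0=-A_0p^0-x^0$, $p^0(1)=0$, is

$$p^0(t)=\int_t^1e^{(\tau-t)A_0}x^0(\tau)\,d\tau=\frac12\int_t^{2-t}x^0 ,$$

which equals $P$ on the core.

Below, $\omega$ is a small tolerance and $o(1)$ refers to $\omega\to0$. In this section, $c$, $C$, and $o(1)$ are uniform in $\eta,N,Z,\delta$, time, and the controls. By Gronwall's inequality, if a time-varying system matrix stays within $C\omega$ of $A_0$ and $\xi$ is bounded, then

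$$\|x-x^0\|=o(1),\qquad \|p-p^0\|=o(1)(1-t). \tag{1}$$

### B. The Two-Link Problem

Suppose for now that the only decision is how to divide one unit of budget between $e$ and $f$, in proportions $(1\pm\sigma)/2$. Let $\Sigma$ be the set of measurable $\sigma:[0,1]\to[-1,1]$. The problem has the form

$$\max_{\sigma\in\Sigma}\ sJ(\sigma)\quad\text{subject to}\quad\dot x=(A+s\delta\sigma B)x,\quad x(0)=x_0(\xi). \tag{2}$$

After rescaling, its optimality conditions will become

$$\begin{gathered}\psi_0'=\psi_1,\quad \psi_1'=\psi_2+E_1,\quad \psi_2'=\psi_3+E_2,\quad \psi_3'=\theta-\sigma+E_3,\\ |\sigma|\le1,\quad\sigma\psi_0=|\psi_0|,\quad |E_1|\le\varepsilon_0\theta^2,\quad |E_2|\le\varepsilon_0\theta,\quad |E_3|\le\varepsilon_0(1+\theta),\end{gathered} \tag{3}$$

where $\theta$ is the time variable and the $E_i$ are measurable errors.

**Lemma 2.** *There is an absolute $\varepsilon_0\in(0,\frac12)$ with the following property. Let $S\ge31$. For a sequence $\nu\downarrow0$, let $(\psi^\nu,\sigma^\nu)$ solve (3) on $[0,S]$ with $\psi^\nu(0)=(0,\nu^3,\nu^2,\nu)$. Suppose they converge, uniformly and weak\* respectively, to a solution $(\psi,\sigma)$ of (3). Then there are $\theta_1>\theta_2>\cdots$ with $1.9\le\theta_j/\theta_{j+1}\le17$ such that*

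$$\sigma=(-1)^j\ \text{ on }(\theta_{j+1},\theta_j),\qquad\int_{\theta_{j+1}}^{\theta_j}|\psi_0|\ge c\,\theta_j^5 ,$$

*and $\psi_0$ has finitely many zeros in $[\theta_1,S]$.*

*Proof.* See the Appendix. ∎

**Theorem 2.** *Let $\omega$ be sufficiently small. Let $A,B$ be symmetric, with $B$ supported on the core, and suppose $\|A-A_0\|\le\omega$, $\|B-B_0\|\le\omega$, and $0<\delta\le\omega$. For each of the following properties, there is $\xi=\xi^\star+o(1)$ for which (2) has a unique solution $\sigma^\star$, and that solution has the property.*

1. *$\sigma^\star$ takes values in $\{\pm1\}$ and switches as in Theorem 1(1). Every $\{\pm1\}$-valued control with at most $K$ switches loses at least $c'17^{-5K}$, where $c'>0$ depends on the instance.*
2. *$|\sigma^\star|\le\frac12$ on an initial interval.*

*Proof.* We fix a small window $[0,w]$, depending only on the data of Lemma 1, and then take $\omega$ small, with $\omega\le w/31$. There are four steps.

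**Step 1: The switching function.** The pair $z=(x,p)$ satisfies $\dot z=(F+s\delta\sigma G)z$, where

$$F(x,p)=(Ax,\,-Ap-x),\qquad G(x,p)=(Bx,\,-Bp).$$

The derivative of $sJ$ in a direction $\Delta$ is $\delta\int\Delta\,\varphi_0(z)$, where $\varphi_0(z)=p^TBx$.

For a quadratic form $q$, let $\mathsf Fq$ and $\mathsf Gq$ be its derivatives along $F$ and $G$. Thus $\frac d{dt}q(z)=\mathsf Fq+s\delta\sigma\mathsf Gq$. Define

$$\varphi_j=\mathsf F^j\varphi_0,\qquad\kappa_0=-\mathsf G\varphi_1,\qquad\kappa_j=\mathsf F^j\kappa_0,\qquad\chi=\mathsf G\kappa_0 .$$

Direct computation gives $\mathsf G\varphi_0=0$ and

$$\kappa_0=p^T(AB^2+B^2A-2BAB)x+2|Bx|^2. \tag{4}$$

The fields $F$ and $G$ are Hamiltonian, with Hamiltonians $p^TAx+\frac12|x|^2$ and $\varphi_0$. Their commutator is, up to sign, the Hamiltonian field of $\varphi_1$, so it annihilates $\varphi_1$. Hence $\mathsf G\varphi_2=-\kappa_1$, and

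$$\dot\varphi_0=\varphi_1,\quad\dot\varphi_1=\varphi_2-s\delta\sigma\kappa_0,\quad\dot\varphi_2=\varphi_3-s\delta\sigma\kappa_1,\quad\dot\varphi_3=\varphi_4+s\delta\sigma\mathsf G\varphi_3. \tag{5}$$

Since $|\varphi_0(z)|\le C\|z\|^2$ and $F,G$ are bounded, each of the finitely many forms we use is bounded and Lipschitz along trajectories, with uniform constants.

We next identify the limits of these forms. By (1), $F^jz$ is within $o(1)$ of the $j$-th derivative of $(x^0,p^0)$. Since $\|AB\|=o(1)$, we also have $FGz=(0,-Bx)+o(1)$ and $F^jGz=o(1)$ for $j\ge2$. The Leibniz rule now gives, for $X=X_\xi$,

$$\begin{gathered}\varphi_j=\hat\varphi^{(j)}+o(1),\qquad\kappa_j=\hat\kappa^{(j)}+o(1),\qquad\chi=\hat\chi+o(1),\\ \mathsf G\varphi_3=\langle P''',X\rangle-3\langle X,X''\rangle-\langle P,X'''\rangle+o(1)=\beta-\hat\kappa''+o(1).\end{gathered} \tag{6}$$

**Step 2: The initial state.** For fixed $\sigma$, the vector $z(0)$ is linear in $\xi$. Let $\Lambda_\sigma(\xi)$ be the value of $(\varphi_0,\dots,\varphi_4,\kappa_0,\kappa_1,\kappa_2,\chi)$ at $z(0)$. This quadratic map has coefficients that are weak* continuous in $\sigma$. By (6), they are within $o(1)$ of those of $\xi\mapsto\Lambda(X_\xi)$.

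Restrict $\xi$ to a nine-dimensional affine space through $\xi^\star$ on which the derivative in Lemma 1(a) is invertible. The contraction mapping theorem gives, for each target $y$ with $|y-\Lambda^\star|\le\omega$, a solution

$$\xi(\sigma,y)=\xi^\star+o(1)\quad\text{of}\quad\Lambda_\sigma(\xi)=y,$$

depending continuously on $(\sigma,y)$. From any such initial state, (1) and Lemma 1(c) give

$$\varphi_0(z(t))>0\ \text{ on }[w,1)\quad\text{under every control in }\Sigma. \tag{7}$$

All our targets will have $\varphi_4=\kappa_1=\chi=0$, $\kappa_2=-2s\gamma$, and $s\kappa_0\le0$. Consider the trajectory of $\sigma$ from $x_0(\xi(\sigma,y))$. The Lipschitz bounds give $|\chi|\le Ct$ and $\kappa_2=-2s\gamma+O(t)$. Integrate $\dot\kappa_1=\kappa_2+O(\delta)$ and $\dot\kappa_0=\kappa_1+s\delta\sigma\chi$. For small $w$ and $\omega$, we obtain on $[0,w]$

$$|\chi|\le Ct,\qquad|\kappa_1|\le3\gamma t,\qquad-2\gamma t^2\le s\kappa_0(z(t))-s\kappa_0(z(0))\le-\tfrac\gamma2t^2. \tag{8}$$

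**Step 3: An extremal.** We use the following fixed-point theorem [13]. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Given $y$ and $\sigma$, let $z$ be the trajectory of $\sigma$ from $x_0(\xi(\sigma,y))$, and set

$$\mathcal T_y(\sigma)=\{\tilde\sigma\in\Sigma:\ \tilde\sigma\,\varphi_0(z)=|\varphi_0(z)|\ \text{a.e.}\}.$$

Since $z$ depends continuously on $\sigma$ in the uniform norm, the theorem applies in the weak* topology.

For property 1, obtain $y^\nu$ from $\Lambda^\star$ by setting $\varphi_j=\beta_*\delta^{5-j}\nu^{4-j}$ for $j=1,2,3$. Take a fixed point $\sigma^\nu$ and put

$$\psi_j^\nu(\theta)=\frac{\varphi_j(z(\delta\theta))}{\beta_*\delta^{5-j}},\qquad 0\le\theta\le w/\delta .$$

These functions solve (3). Indeed, (5) and (8) give the bounds on $E_1$ and $E_2$. The bound on $E_3$ follows from

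$$\varphi_4=\beta_*t\,\big(1+O(w)+o(1)\big),\qquad s\,\mathsf G\varphi_3=-\beta_*+2\gamma+O(w)+o(1),$$

because $2\gamma/\beta_*=2\varepsilon_0/3$.

Along a subsequence $\nu\to0$, the fixed points converge to a fixed point $\sigma^\star$ for the target $\Lambda^\star$. The limit also solves (3). Lemma 2 and (7) give the required switching pattern, with $t_j=\delta\theta_j$.

For property 2, obtain $y$ from $\Lambda^\star$ by setting $\kappa_0=-s\omega$. Then $|\kappa_0|\ge\omega$ and $|\varphi_2|\le Ct$ on $[0,w]$. Hence $|\varphi_2/(\delta\kappa_0)|\le\frac12$ on an interval $[0,t_0]$ independent of $\sigma$. On this interval, replace the condition defining $\mathcal T_y$ by $\tilde\sigma=\varphi_2/(s\delta\kappa_0)$. The fixed-point theorem still applies. At a fixed point $\sigma^\star$, equation (5) gives $\ddot\varphi_0=0$ on $[0,t_0]$, so $\varphi_0=0$ there.

In both cases we have an initial state, a control $\sigma^\star$, and a trajectory $z^\star$ satisfying (8) and $\sigma^\star\varphi_0(z^\star)=|\varphi_0(z^\star)|$. The initial state is now held fixed.

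**Step 4: Global optimality.** By (7), raising a control to $1$ on $[w,1]$ strictly increases $sJ$, unless the control already equals $1$ there. It therefore suffices to consider $\sigma=\sigma^\star+\Delta$ with $\Delta$ supported in $[0,w]$. Put

$$h(t)=\int_0^t\Delta,\qquad H(t)=\int_0^th,\qquad\mathcal N^2=h(w)^2+H(w)^2+\int_0^wH^2 .$$

Since $|\Delta|\le2$, the identities $\int h^2=hH|_w-\int H\Delta$ and $\int h^4=h^3H|_w-3\int h^2H\Delta$, together with Cauchy–Schwarz, give

$$\int_0^wh^2\le C\mathcal N,\qquad\int_0^wh^4\le C\mathcal N^2. \tag{9}$$

Fix $r\in[0,1]$. Let $z=(x,p)$ be the trajectory of $\sigma_r=\sigma^\star+r\Delta$, and let $\Phi$ be the fundamental matrix of $A_r=A+s\delta\sigma_rB$. Define $\Pi$ by $\dot\Pi=-A_r\Pi-\Pi A_r-I$, $\Pi(1)=0$, and put

$$U=\Phi^T(Bp+\Pi Bx),\qquad V=\Phi^{-1}Bx .$$

Then $\partial_rx=s\delta\,\Phi\int_0^t\Delta V$. Differentiating $(\partial_rx)^T\Pi\,\partial_rx+p^T\partial_r^2x$ in time and integrating over $[0,1]$ yields

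$$\partial_r^2J=2\delta^2Q,\qquad Q=\int_0^w\Delta(t)\,U(t)\cdot\int_0^t\Delta(\tau)V(\tau)\,d\tau\,dt .$$

With $[B,A]=BA-AB$, we have

$$V'=\Phi^{-1}[B,A]x,\qquad U'=\Phi^T\big(-[B,A]p-2Bx+\Pi[B,A]x\big).$$

The control has cancelled, so $U'$ and $V'$ are Lipschitz. By (4), $U\cdot V'-U'\cdot V=\kappa_0(z)$.

We claim that, uniformly and in the Euclidean norm,

$$U^{(j)}=B_0Y^{(j)}+o(1),\qquad V^{(j)}=B_0X^{(j)}+o(1),\qquad j=0,1,2. \tag{10}$$

Since $A$ is symmetric, its spectral norm is at most $\|A\|\le C$. For $y$ supported on the core, $|Ay|^2=y^TA(Ay)=o(1)|y|^2$. Up to $o(1)$, therefore, $A_r$ acts on such vectors as zero, $\Phi^{-1}$ and $\Phi^T$ act as $I$, and $\Pi$ acts as $(1-t)I$. Each term of $U,V$ and their first two derivatives is a product of these matrices and $A$, applied to a bounded vector in the range of $B$. Evaluating that vector by (1) proves (10).

Let $R(t)=\int_0^tHV''$, so that $\int_0^t\Delta V=hV-HV'+R$. Integration by parts gives

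$$\begin{aligned}Q={}&\frac12\int_0^w\kappa_0(z)h^2+\frac12\int_0^w(U'\cdot V''-U''\cdot V')H^2+\int_0^wH\,U''\cdot R\\&+\Big[\tfrac12h^2\,U\cdot V-hH\,U\cdot V'+\tfrac12H^2\,U'\cdot V'+(hU-HU')\cdot R\Big]_{t=w}.\end{aligned}$$

The terms containing $R$ are $O(\sqrt w\,\mathcal N^2)$. By (10), the coefficient in the second integral is $\beta+o(1)$. The first three boundary terms are half the quadratic form of $M(w)+o(1)$, evaluated at $(h(w),-H(w))$. Lemma 1(b) therefore gives

$$sQ\le\frac12\int_0^ws\kappa_0(z)h^2-c\mathcal N^2. \tag{11}$$

It remains to transfer (8) from $z^\star$ to $z$. The vector $\zeta=z-z^\star-s\delta rhGz^\star$ satisfies

$$\dot\zeta=(F+s\delta\sigma_rG)\zeta+s\delta rh(FG-GF)z^\star+\delta^2r^2h\Delta\,G^2z^\star .$$

Let $\Psi$ be the fundamental matrix of the homogeneous part. Apply variation of constants and integrate by parts, using $h=H'$ and $h\Delta=(h^2/2)'$. The other factors are Lipschitz, so (9) gives

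$$\zeta(t)=\Psi(t)\zeta(0)+O\big(\delta(|H(t)|+h(t)^2+\mathcal N)\big),\qquad t\le w .$$

The two controls agree after $w$. Hence $z(1)-z^\star(1)=\Psi(1)\zeta(0)+O(\delta\mathcal N)$. The $x$-component of $\zeta(0)$ is zero, and so is the $p$-component of the left side. The $p$-to-$p$ block of $\Psi(1)$ has a bounded inverse. Thus $\|\zeta(0)\|\le C\delta\mathcal N$.

Expanding the quadratic form $\kappa_0$ around $z^\star$ and using (8), we find

$$s\kappa_0(z)\le-\tfrac\gamma2t^2+C\delta t|h|+C\delta(|H|+h^2+\mathcal N)\le C\delta(|H|+h^2+\mathcal N).$$

By (9), the integral in (11) is at most $C\delta\mathcal N^2$. So $sQ\le-c\mathcal N^2$ for every $r$, and Taylor's formula gives

$$sJ(\sigma^\star)-sJ(\sigma)\ge\delta\int_0^w|\Delta|\,|\varphi_0(z^\star)|+c\delta^2\mathcal N^2. \tag{12}$$

This proves optimality and uniqueness.

Finally, consider property 1. A $\{\pm1\}$-valued control with at most $K$ switches equals $-\sigma^\star$ throughout one of the intervals $(t_{j+1},t_j)$ with $j\le K+2$. Inequality (12) and Lemma 2 give the stated loss. ∎

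### C. From Two Links to the Game

*Proof of Theorem 1.* Choose the parameters in the following order: $\omega$ small; $\eta$ small, together with $\delta$ in Case A; $Z$ large; and, in Case A, $N$ large. The open set consists of all positive weights sufficiently close to the nominal ones, together with all sufficiently small $b>0$. We use the initial states supplied by Theorem 2.

We first estimate the scores under arbitrary strategies. The transition matrices are doubly stochastic, so $|x_i|\le Z$ and $|p_i|\le Z(1-t)$. Only faint links leave the tail, and we may assume that their total weight, including increments, is below $1/Z$. By the maximum principle, $|x_i|\le C/\eta$ and $|p_i|\le C(1-t)/\eta$ outside the tail. At $o_j$, both $x$ and $p/(1-t)$ stay within $Z/10$ of $(-1)^jZ$. Consequently,

$$\frac{D_g}{1-t}\ \begin{cases}\ \ge3Z^2&\text{for tail links},\\ \ \in[Z^2/2,\,2Z^2]&\text{for links leaving the tail},\\ \ =O(\eta^{-2})&\text{for all other links}.\end{cases} \tag{13}$$

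**Case A.** Let $v^\star$ always strengthen the tail link. For every $u$, the matrix $A(u,v^\star)$ differs from $A_0$ by $O(\eta+\delta+1/N)$ plus an arbitrarily small term. By (1) and Lemma 1(c), both $a_eD_e$ and $a_fD_f$ are at least $c\delta(1-t)$. Every other link satisfies

$$(a_g+v_g^\star)|D_g|\le4Z^2(a_g+b)(1-t),$$

which is smaller by the choice of $N$ and of the open set.

By Remark 2, every best response has $u_e+u_f=1$. The adversary thus faces (2), where $A$ is the system matrix at $u_e=u_f=\frac12$ and $\delta B=\frac12(a_eL_e-a_fL_f)$. Theorem 2 gives a unique best response $u^\star$. Conversely, (13) shows that $v^\star$ is the unique best response to $u^\star$.

**Case D.** Let $u^\star$ always break the $\ell$ tail links. For every $v$, the matrix $A(u^\star,v)$ is within $\omega$ of $A_0$. Since $\xi^\star$ has no zero entry, (1) gives $D_g\ge c(1-t)/\eta^2$ on all $6d$ reservoir links. Also, $D_e$ and $D_f$ lie between $c(1-t)$ and $C(1-t)$.

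With (13), this forces every best response to strengthen the reservoir links and $\{3,o_0\}$ fully. That uses $\ell-1$ units of budget, and the last unit gives $v_e+v_f=b$. The designer thus faces (2) with $B=B_0$ and $\delta=\sqrt3\,b/2$, and has a unique best response $v^\star$. Conversely, (13) shows that the $\ell$ tail links have positive and strictly largest values of $(a_g+v^\star_g)D_g$. Hence $u^\star$ is the unique best response to $v^\star$.

In both cases, $(u^\star,v^\star)$ is an SPE. If $(u,v)$ is another, the saddle inequalities give

$$J(u,v^\star)\le J(u^\star,v^\star)\le J(u^\star,v)\le J(u,v)\le J(u,v^\star).$$

All four numbers are equal, so uniqueness of best responses gives $(u,v)=(u^\star,v^\star)$. The two parts of Theorem 2 now give the two parts of Theorem 1. ∎

**Remark 3 (Comparison with the Potential-Theoretic Ranking).** The adversary's switching is not caused by a tie in dissipated power. In Case A, the initial differences across $e$ and $f$ are close to $17$ and $1$. Link $e$ therefore dissipates several hundred times more power than $f$. Nevertheless, the unique optimal attack breaks $f$ on infinitely many intervals near $t=0$.

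## IV. Consequences for the Existence of an SPE

A *solution* of a Stackelberg problem is an optimal strategy of the leader together with a best response of the follower.

**Theorem 3.** *Consider the instances of Theorem 1, and let $J^\star=J(u^\star,v^\star)$.*

1. *In part 1, the min–max and max–min values over finite strategies both equal $J^\star$. Within this class, neither problem has a solution and there is no SPE. The least number of switches with which the switching player can guarantee $J^\star$ to within $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on the instance.*
2. *In part 2, there is no SPE in the class of all pure strategies.*

*Proof.* In part 1, replace the switching player's strategy by a constant action on $[0,t_K]$. The result has $K+O(1)$ switches. Against any opponent, this changes $J$ by $O(t_K)=O(1.9^{-K})$. The other player's SPE strategy is already finite. Hence both values equal $J^\star$, and $O(\log(1/\varepsilon))$ switches suffice.

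For the lower bound, fix the opponent's SPE strategy and take any strategy with $K$ switches. Whenever its action is neither of those corresponding to $\sigma=\pm1$, replace it by the action $\sigma=1$. This adds no switches. It also does not hurt the player, because the score comparisons of Section III-C hold along the whole segment between the two strategies. By Theorem 2, the loss is at least $c'17^{-5K}$.

A leader who departs from his SPE strategy does strictly worse than $J^\star$ against the opponent's SPE strategy, and hence against a finite truncation of it. A follower attains $J^\star$ against the leader's SPE strategy only with his own SPE strategy. Any solution must therefore be $(u^\star,v^\star)$, which is not finite. A finite SPE would be a solution, so none exists.

For part 2, the density statement in Remark 2 shows that an SPE in pure strategies is also an SPE in fractional strategies. The only such SPE is not pure. ∎

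## V. Conclusion

Finite switching cannot be derived from optimality in the averaging game, for either player. Restricting to a dense set of weights and increments does not help if all initial states are allowed. Admitting arbitrary measurable on–off strategies does not restore the existence of an SPE either.

Our initial states are tuned to the weights, and we make no claim about generic initial states. The construction also gives no explicit bound on the number of nodes. It would be useful to find the smallest graph with a Zeno saddle point, and to decide whether the designer can be forced to switch infinitely often when $\ell=1$.

## Appendix

### A. Proof of Lemma 1

We first prescribe the derivatives of $X$ and $P$ at $0$ through order five, treating them as independent. We then realize them by a sum of exponentials.

Let $X_i,P_i$, for $i=1,2$, be coordinates in an orthonormal eigenbasis of $B_0$ on the plane $\mathbf 1^\perp$, with eigenvalues $\mu_i$. We will have $X_i(0)\ne0$, so we may write $P_i=\rho_iX_i$. Then

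$$\hat\varphi=\sum\mu_i\rho_iX_i^2,\qquad\hat\kappa=\sum\mu_i^2(1-\rho_i')X_i^2,\qquad\hat\chi=\sum\mu_i^3\big(3X_i^2-(\rho_iX_i^2)'\big),$$

$$\beta=\sum\mu_i^2\Big[(\rho_i'-1)\big(X_iX_i''-2X_i'^2\big)-\rho_i''X_iX_i'\Big].$$

In choosing the derivatives, we evaluate everything at $0$ and write $y_i=X_i^2$ and $m_i=X_i'/X_i$.

Suppose $\rho_1\ne0$ and $j\ge2$. Then $\hat\kappa^{(j-1)}$ is affine in $\rho_1^{(j)}$ with nonzero slope, and does not involve $X^{(j)}$. Also, $\hat\varphi^{(j)}$ is affine in $X_1^{(j)}$ with nonzero slope. Neither involves derivatives of higher order. These quantities can therefore be assigned successively. For surjectivity, it suffices to consider $(\hat\varphi,\hat\varphi',\hat\kappa,\hat\chi)$.

**Case A.** The vectors $(5,-1,-4)$ and $(-1,3,-2)$ are eigenvectors, with $\mu=(9,-5)$. Take

$$X=(11,-5,-6),\qquad P=(-158,334,-176),\qquad\rho'=(1,1).$$

Then $y=(168,14)$ and $\rho=(-5,-108)$. For both $g=e$ and $g=f$, we have $\alpha_g\nabla_gP\,\nabla_gX=1530$. Thus $\hat\varphi=\hat\kappa=0$. The equations $\hat\varphi'=\hat\chi=0$ read

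$$\sum\mu_iy_i(1+2\rho_im_i)=0,\qquad\sum\mu_i^3y_i(1-\rho_im_i)=0 .$$

They determine $(m_1,m_2)$ uniquely, since $\mu_1^2\ne\mu_2^2$. If $m_1=m_2$, the first would give $\sum\mu_iy_i=0$, which is false. Hence

$$M=\sum\mu_i^2y_i(\rho_i+1)\begin{pmatrix}1&m_i\\m_i&m_i^2\end{pmatrix}$$

is negative definite. Moreover, $\hat\kappa'=-\sum\mu_i^2y_i\rho_i''$ and $\beta=-\sum\mu_i^2y_im_i\rho_i''$. Since $m_1\ne m_2$, we can choose $\rho''$ so that $\hat\kappa'=0$ and $\beta=-1$.

The Jacobian of $(\hat\varphi;\hat\kappa;\hat\varphi',\hat\chi)$ with respect to $(\rho_1;\rho_1';m_1,m_2)$ is block triangular and invertible.

**Case D.** Here $\mu=(1,-1)$. Take

$$X=(1,1,-2),\qquad\rho=(\tfrac12,\tfrac12),\qquad\rho'=(0,2),\qquad m=(1,-1).$$

Then $y=(3,3)$, $\hat\varphi=\hat\varphi'=\hat\kappa=\hat\chi=0$, and $M=\operatorname{diag}(9,3)$. Substitution gives $\beta+\hat\varphi''=24$ for every choice of second derivatives. Thus $\beta=24$ once $\hat\varphi''=0$.

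We have the identity $\hat\chi+\hat\varphi'=3(y_1-y_2)$. The Jacobian of $(\hat\chi+\hat\varphi',\hat\varphi,\hat\kappa,\hat\varphi')$ with respect to $(y_1,\rho_1,\rho_1',m_1)$ is therefore triangular and invertible.

In both cases, set $\beta_*=|\beta|$ and assign the remaining derivatives as required by (a) and (b).

**Extension to $[0,2]$.** At $0$, both $\nabla_gX$ and $W_g:=\alpha_g\nabla_gP\,\nabla_gX$ are positive for $g=e,f$. Extend $\nabla_eX$ and $\nabla_fX$ to smooth positive functions on $[0,1]$, equal to $2$ and $1$ near $t=1$. Extend $W_e,W_f$ smoothly so that $W_e>W_f>0$ on $(0,1)$ and $W_g=(1-t)\alpha_g(\nabla_gX)^2$ near $1$. This is possible because the prescribed Taylor polynomial of $W_e-W_f$ is $\beta_*t^5/120$.

These functions determine curves $X,P$ in $\mathbf 1^\perp$. Near $1$, $X$ is constant and $P=(1-t)X$. The formula $X(2-t)=-2P'(t)-X(t)$ therefore extends $X$ smoothly to $[0,2]$, and gives $P=\frac12\int_t^{2-t}X$. Property (c) holds.

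**Approximation.** Consider the linear map sending $X\in C^6([0,2];\mathbb R^3)$ to the derivatives of $X$ and $P$ at $0$ through order five. It is continuous. It is also onto, since the data for $P$ can be set using $\int_0^2X$ and the derivatives of $X$ at $2$.

Sums of the exponentials $e^{-jt}$, $j\ge1$, are dense in $C^6$. A finite-dimensional correction therefore lets us approximate $X$ by such a sum while keeping these derivatives exactly. Property (c) persists, because its quotients by $t^5(1-t)$ and $1-t$ converge uniformly.

Include enough exponents for the linear map to be onto on their span. This gives the surjectivity in (a). Finally, list each exponent twice and split its coefficient into two vectors with no zero entry. ∎

### B. Technical Results

*Proof of Lemma 2.* We treat small, large, and intermediate times separately.

**Small times.** Suppose $\psi_0(\theta_0)=0$ and $\psi_1,\psi_2,\psi_3$ have the same strict sign at $\theta_0$. Define the *scale* of this zero as the positive root $\tau$ of

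$$|\psi_1|+\tfrac12|\psi_2|\tau+\tfrac16|\psi_3|\tau^2=\tfrac1{24}\tau^3 .$$

Call the zero *regular* if $\theta_0\le\tau$ and $|\psi_1|\ge10^{-4}\tau^3$. For $\psi^\nu$, the origin is regular, with $6\nu<\tau<7\nu$.

We claim that there is an absolute $\varepsilon_1\in(0,\frac12)$ with the following property. If $\varepsilon_0,\tau\le\varepsilon_1$, then the zero following a regular zero is regular and has the opposite signs. It lies at a distance between $0.9\tau$ and $1.1\tau$, and its scale is between $2.5\tau$ and $7\tau$.

We treat the forcing term $\theta$ as an error, so the two signs are symmetric. Take the positive sign, write $\theta=\theta_0+\tau y$, and divide $\psi_j$ by $\tau^{4-j}$. While $\sigma=1$ and $y\le1.1$, the resulting functions are within $O(\varepsilon_1)$ of the derivatives of

$$q(y)=q_1(y-y^4)+q_2(y^2-y^4)+q_3(y^3-y^4),$$

where $q_i>0$, $\sum q_i=\frac1{24}$, and $q_1\ge10^{-4}$. For $\psi_0$ itself, the error is $O(\varepsilon_1y^2)$. We have $q(y)\ge10^{-4}(y-y^4)$ on $[0,1]$, and

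$$-q'(1)\in[\tfrac1{24},\tfrac18],\qquad-q''(1)\in[\tfrac14,\tfrac12],\qquad-q'''(1)\in[\tfrac34,1].$$

Thus the next zero is at $y=1+O(\varepsilon_1)$. The displayed derivatives give a scale between $3$ and $6$. The claim follows, since $2.1<2.5$ and $1/(25\cdot7^3)>10^{-4}$.

Iterating, we obtain regular zeros until the scale exceeds $\varepsilon_1$. Consecutive positive zeros have ratio between $1.9$ and $2.1\cdot7/0.9<17$. The lower bound on $q$ gives the required integral bound between them.

Number these zeros backward, starting from the last one with positive derivatives and scale at most $\varepsilon_1$. A diagonal subsequence as $\nu\to0$ gives $\theta_1,\theta_2,\dots$ with the stated properties. The first of them has scale at least $\varepsilon_1/49$. Hence $(\theta_1,\psi_1(\theta_1),\psi_2(\theta_1),\psi_3(\theta_1))$ lies in a compact subset $\mathcal K$ of $(0,1)\times(0,\infty)^3$ that does not depend on $\varepsilon_0$.

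**Large times.** Integrating (3) from $\psi(0)=0$, with $\varepsilon_0\le\frac12$, gives $\psi_0\ge\theta^5/240-\theta^4/8$. There are no zeros beyond $\theta=30$.

**Intermediate times.** At a nonisolated zero of $\psi_0$, we have $\psi_0=\psi_1=0$. We also have $|\psi_2|\le\varepsilon_0\theta^2$ there, since otherwise $\psi_0$ would be strictly convex or strictly concave nearby.

Suppose such zeros occur in $[\theta_1,30]$ for arbitrarily small $\varepsilon_0$. By compactness, there is a solution of

$$\phi^{(4)}=\theta-\sigma,\qquad|\sigma|\le1,\qquad\sigma\phi=|\phi|,$$

that starts at a zero with data in $\mathcal K$ and later has $\phi=\phi'=\phi''=0$. We show that this is impossible.

Start at any zero $\theta_0$ where $\phi',\phi'',\phi'''>0$. Until its next zero, $\phi$ is a quintic in $\theta-\theta_0$. Its coefficients of degrees $1,2,3,5$ are positive, and that of degree $4$ is $(\theta_0-1)/24$. By Descartes' rule, it has at most two positive roots counted with multiplicity, and none if $\theta_0\ge1$. If it has no root, or a double root, then $\phi$ follows this polynomial from then on and has no triple zero.

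Otherwise, $\phi$ crosses zero simply and becomes negative. Suppose it returns to zero at $\theta_*$. On $[\theta_0,\theta_*)$, the function $\phi'$ takes the signs $+,-,+$ in this order. By the mean value theorem, so do $\phi''$ and $\phi'''$, with the final positive value occurring successively earlier. Still earlier, $\phi^{(4)}$ is positive at some point.

Now $\phi^{(4)}=\theta-\sigma$ is increasing on $(\theta_0,\theta_*)$, so it remains positive. Hence $\phi''',\phi'',\phi'$ remain positive from the points just found through $\theta_*$. We are back in the starting situation.

Finally, these zeros cannot accumulate. An accumulation point would be at most $1$ and would satisfy $\phi=\phi'=0$. But $\phi'\phi''-\phi\phi'''$ is initially positive, and for $\theta\le1$ its derivative is

$$(\phi'')^2+|\phi|-\theta\phi\ge0 .$$

So there is no triple zero. For a sufficiently small absolute $\varepsilon_0\le\varepsilon_1$, all zeros of $\psi_0$ in $[\theta_1,S]$ are therefore isolated, and there are finitely many. ∎
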